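\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}_\beta}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Bounds for the Topological Expressivity\\ of Neural Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representational topological expressivity of a ReLU network $\Phi$ is measured by the Betti numbers of its image $\Phi(X)$. Beshkov showed that a wedge sum of spheres with arbitrary Betti numbers $\beta_1,\dots,\beta_d$ can be expressed with a number of neurons that is linear in the $\beta_k$. We determine the optimal number. If $\beta_d\geq1$ and $\lambda=\max_k\frac{\log_2\beta_k}{k+1}$, then one hidden layer and at most $\lambda+10d+33$ neurons in total suffice on a cube of suitable dimension, while every network of any depth needs at least $\lambda+(d+1)/5$. For every prescribed input space $\R^n$ with $n\geq d$, including the original case $n=d$, we express the same wedge sum with architecture $(n,O(n2^{\lambda/n}),d+2)$. This size is optimal up to an absolute constant among networks with one hidden layer and at most $3n$ outputs. We also prove Beshkov's conjecture that the architecture $(d,d+1,d+1)$ is tight for the sphere.
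\end{abstract}

\section{Introduction}

Choosing an architecture fixes which functions a neural network can compute, and measures of expressivity describe how rich this class is. For ReLU networks, two common measures are the number of linear regions \cite{montufar} and the Betti numbers of decision regions \cite{bianchini}. For the latter, Ergen and Grillo \cite{ergen} showed that, in a fixed input dimension, deep networks of logarithmic size can make all Betti numbers at least as large as prescribed values.

Regression and representation learning have no decision regions, and there the natural object is the image $\Phi(X)$. Its topology was studied experimentally in \cite{naitzat} and through quotient homology in \cite{quotient}. Beshkov \cite{beshkov} asked which architectures give the image prescribed Betti numbers. The main theorem of that paper (Theorem 2.10) states that the architecture
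\begin{equation}\label{eq:old}
\Big(d,\ \sum_{k=1}^d\beta_kW_k,\ \sum_{k=1}^d\beta_k(k+1)\Big),\qquad W_k=\min(2k(k+1),3k+2),
\end{equation}
expresses the wedge sum $\W=\bigvee_{k=1}^d\bigvee^{\beta_k}S^k$ up to homotopy equivalence. To our knowledge this is the best earlier bound. By letting the input dimension grow, the same paper obtains total Betti number $2^N$ from $7N$ units. That construction covers only products of spheres, and the question of lower bounds is left open.

\subsection{Our contributions}

We show that for $\beta=(\beta_1,\dots,\beta_d)$ with $\beta_d\geq1$, the cost of $\W$ is governed by
\[
\lambda=\max_{k:\,\beta_k\geq1}\frac{\log_2\beta_k}{k+1}.
\]
\begin{itemize}
\item \textbf{The optimal number of neurons} is $\lambda+\Theta(d)$, with absolute constants (Theorem \ref{thm:main}). The upper bound uses one hidden layer and a cube as the domain. The lower bound holds at every depth.
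\item \textbf{With the input space $\R^d$ of \eqref{eq:old}}, the architecture
\[
\Big(d,\ O\big(d\max_k\beta_k^{1/(d(k+1))}\big),\ d+2\Big)
\]
suffices. We give the corresponding bound for every input dimension $n\geq d$ (Theorem \ref{thm:fixed}), with a matching lower bound (Theorem \ref{thm:fixedlower}).
\item \textbf{The sphere conjecture} \cite[Conjecture 2.16]{beshkov} is true (Theorem \ref{thm:sphere}).
\end{itemize}
For example, when $\beta=(10^6,10^6,10^6)$, the bound \eqref{eq:old} is $(3,\,2.3\cdot10^7,\,9\cdot10^6)$. We obtain $(3,66360,5)$ with the same input space, and $(29,65,7)$ with a larger one.

Several ingredients are borrowed. Grids and sums of combs are classical examples of complicated unions and Minkowski sums \cite[Ch.~13]{deberg}, and multiplying linear regions coordinate by coordinate goes back to \cite{montufar}. ReLU penalties that force Boolean values come from hardness proofs for network verification \cite{katz,salzer}. So does the test of a pair of discrete labels by one ridge function \cite{froese,myrisiotis}. In our setting the inputs that fail such tests also contribute to the image, and the main work is to control their effect on its homotopy type.

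\section{Results}

Write $\sigma(t)=\max(0,t)$, applied coordinatewise. As in \cite{beshkov}, a network of architecture $(n,m,p)$ is a map $\Phi=\sigma\circ T_2\circ\sigma\circ T_1$, where $T_1:\R^n\to\R^m$ and $T_2:\R^m\to\R^p$ are affine. It has $m+p$ \emph{neurons}. The domain $X$ is always a closed convex polyhedron, such as $\R^n$ or a box. We write $\simeq$ for homotopy equivalence, $\one$ for the all-ones vector and $[P]\in\{0,1\}$ for the truth value of $P$. PWL means continuous and piecewise linear. Deformation retractions are strong.

All sets below are finite unions of convex polyhedra, so any finite family of them can be triangulated simultaneously. We use three standard facts.
\begin{enumerate}
\item[(F1)] Collapsing a contractible subcomplex is a homotopy equivalence. A contractible subcomplex of a contractible complex is a deformation retract of it \cite[Prop.~0.17, Cor.~0.20]{hatcher}.
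\item[(F2)] A union of $R$ convex polyhedra is homotopy equivalent to its nerve \cite[Thm.~10.6]{bjorner}, so its $k$-th Betti number is at most $\binom{R}{k+1}$.
\item[(F3)] A polyhedron $S\subset\R^p$ has $H_k(S)=0$ for $k\geq p$. If $S$ is compact and $p\geq2$, then $\beta_{p-1}(S)$ is the number of bounded components of $\R^p\setminus S$. Both statements follow from Alexander duality \cite[Sec.~3.3]{hatcher}.
\end{enumerate}
We begin with a single sphere, then give the two constructions for wedge sums, and finish with the lower bounds. The two longest proofs are sketched in the main text and given in full in Appendix \ref{app}.

\subsection{The tight architecture for the $d$-sphere}

The following network was proposed in \cite{beshkov} and tested there numerically for $d=2,3$. For $x\in\R^d$ put $x_{d+1}=1-\sum_{i\leq d}x_i$ and
\begin{equation}\label{eq:sphere}
h_i=\sigma(x_i),\qquad y_i=\sigma\Big(h_i+2\Big(1-\sum_{j=1}^{d+1}h_j\Big)\Big),\qquad 1\leq i\leq d+1.
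\end{equation}

\begin{theorem}\label{thm:sphere}
The image of $\R^d$ under \eqref{eq:sphere} is the boundary of the simplex $\Delta=\{y\geq0:\sum_i y_i\leq1\}$, and hence is homeomorphic to $S^d$. Every network of architecture $(d,d,d+1)$ has $H_d(\Phi(X))=0$.
\end{theorem}

\begin{proof}
Let $t=\sum_j\sigma(-x_j)$. Then $\sum_jh_j=1+t$ and $y_i=\sigma(h_i-2t)$. The points with $t=0$ map onto the facet $\sum_iy_i=1$. If $t>0$, then some $y_j$ vanishes, and either $y=0$ or $\sum_iy_i\leq1+t-2t<1$. So the image lies in $\partial\Delta$.

The value $0$ is attained whenever $t\geq1$. Suppose that $y\in\Delta$ has $y_j=0$ and $r\geq1$ positive coordinates. Put $t=(1-\sum_iy_i)/(2r-1)$. Take $x_i=y_i+2t$ on the support of $y$, $x_j=-t$, and $x_i=0$ elsewhere. These coordinates sum to $1$, and $x$ maps to $y$.

A network of architecture $(d,d,d+1)$ has its image in $\sigma(H)$ for some hyperplane $H\subset\R^{d+1}$. If $F$ is the nonnegative orthant, then $\sigma(H)\subset D=\partial F\cup(H\cap F)$. Suppose that $H_d(\Phi(X))\neq0$, and let $S\subset\sigma(H)$ be the support of a nonzero simplicial $d$-cycle. By (F3), $\R^{d+1}\setminus S$ has a bounded component $U$. As $D$ has empty interior, $U$ contains a component of $\R^{d+1}\setminus D$.

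The components of $\R^{d+1}\setminus D$ are the exterior of $F$ and the at most two pieces into which $H$ cuts the interior of $F$. A bounded piece exists only if $H=\{a\cdot y=1\}$ with all $a_i>0$, and it is then the open simplex with a vertex at the origin. In that case $0\notin\sigma(H)$. A small ball around $0$ therefore misses $S$ and joins this simplex to the exterior of $F$. This contradicts the boundedness of $U$.
\end{proof}

\subsection{Wedge sums of spheres from a given input space}

To beat a linear bound, different spheres have to share neurons. We arrange them as the boundaries of the cubes of a grid, since $O(kb)$ flat walls can enclose $b^{k+1}$ cubes of dimension $k+1$. Using one grid for each digit of $\beta_k$ makes the count exact.

\begin{definition}\label{def:grid}
Let $b=2^{\lfloor\lambda\rfloor+1}$, so that $\beta_k<b^{k+1}$ for all $k$. Write $\beta_k=\sum_{j=0}^ka_{k,j}b^j$ in base $b$. For $1\leq k\leq d$ and $0\leq j,l\leq k$ put
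\[
s_{k,j,l}=\begin{cases}b&l<j,\\ a_{k,j}&l=j,\\ 1&l>j,\end{cases}
\qquad\qquad \theta_{k,j}=(d+1)k+j.
\]
In $\R^{d+1}$, with coordinates $y_0,\dots,y_d$, define
\[
B_{k,j}=\prod_{l=0}^k[0,s_{k,j,l}]\times\{0\}^{d-k},\qquad
G_{k,j}=\{y\in B_{k,j}:y_i\in\Z\text{ for some }i\leq k\}.
\]
For a compact interval $\Theta$ containing all the $\theta_{k,j}$, the \emph{grid model} is
\[
K_\Theta=(\{0\}\times\Theta)\cup\bigcup_{k,j}\big(G_{k,j}\times\{\theta_{k,j}\}\big)\subset\R^{d+2}.
\]
\end{definition}

\begin{lemma}\label{lem:grid}
$K_\Theta\simeq\W$.
\end{lemma}

\begin{proof}
If $a_{k,j}=0$, then $G_{k,j}=B_{k,j}$ is convex. Otherwise $B_{k,j}$ is tiled by $a_{k,j}b^j$ unit cubes, and $G_{k,j}$ is a deformation retract of $\R^{k+1}$ with their centers removed. In both cases $G_{k,j}$ has the homotopy type of a wedge of $a_{k,j}b^j$ spheres $S^k$. The heights $\theta_{k,j}$ are distinct, so collapsing $\{0\}\times\Theta$ gives $\bigvee_{k,j}G_{k,j}\simeq\W$.
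\end{proof}

\begin{theorem}\label{thm:fixed}
For every $n\geq d$ there is a network of architecture $(n,m,d+2)$ with
\[
m\leq2212\,n\,2^{\lambda/n}
\]
such that $\Phi(\R^n)$ is compact and $\Phi(\R^n)\simeq\W$.
\end{theorem}

\begin{proof}[Proof sketch]
Each input coordinate traces a planar comb with $q\approx b^{1/n}$ teeth. The sum of the $n$ combs contains $q^n$ parallel walls. The output ReLU cuts their number down to the required one and pushes all connecting pieces into coordinate hyperplanes. The grid model has on the order of $d^3$ families of parallel walls. We select a family by a word of length $n$ over a fixed alphabet, so each input needs only a bounded number of combs. Inputs that spell no valid word land on the segment $\{0\}\times\Theta$. The whole image deformation retracts onto $K_\Theta$. See Appendix \ref{app:fixed}.
\end{proof}

\subsection{Arbitrary Betti numbers at logarithmic size}

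Taking $n=d+\lceil\lambda\rceil$ in Theorem \ref{thm:fixed} already gives $O(\lambda+d)$ neurons on all of $\R^n$. On a cube we can reduce the coefficient of $\lambda$ to $1$. The tool is the following lemma. It realizes a union of two sets defined by penalties, whatever the penalties do away from their zero sets.

\begin{lemma}[Gluing lemma]\label{lem:glue}
Let $X\subset\R^n$ and $C=\prod_{l=1}^p[0,L_l]$ be boxes. Let $\xi:X\to C$ be surjective and let $\pi_1,\pi_2:X\to[0,1]$. Assume that all three are affine functions of one layer of $m$ ReLU neurons. Suppose that the sets $Y_\nu=\xi(\pi_\nu^{-1}(0))$, $\nu=1,2$, are contractible and contain $0$. Then some network of architecture $(n+1,m+8,p+2)$ satisfies $\Phi(X\times[0,8])\simeq Y_1\cup Y_2$.
\end{lemma}

\begin{proof}
Let $(\tau,f_1,f_2):[0,8]\to\R^3$ be the polygonal path whose values at $s=0,1,\dots,8$ are
\begin{gather*}
(0,0,-1),\ (0,2,-1),\ (0,1,-1),\ (1,1,-1),\ (1,-1,-1),\\
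(1,-1,1),\ (0,-1,1),\ (0,-1,2),\ (0,-1,0).
\end{gather*}
It is an affine function of the eight neurons $\sigma(s),\sigma(s-1),\dots,\sigma(s-7)$. With $L=\max_lL_l$, define
\[
\Phi(x,s)=\sigma\big(\xi(x)-L\tau(s)\one,\ \ \pi_1(x)+f_1(s),\ \ \pi_2(x)+f_2(s)\big).
\]
For $s\leq4$ the last output is $0$. The image of $X\times[0,1]$ is
\[
E_1=\{(\xi(x),\pi_1(x)+f,0):x\in X,\ 0\leq f\leq2\}.
\]
The range $1\leq s\leq2$ retraces part of $E_1$. The range $2\leq s\leq3$ maps into $C\times[1,2]\times\{0\}$, which lies in $E_1$ because $\xi$ is surjective. The range $3\leq s\leq4$ maps into $\{0\}\times[0,2]\times\{0\}$, which lies in $E_1$ because $0\in Y_1$. Thus $\Phi(X\times[0,4])=E_1$. In the same way, $\Phi(X\times[4,8])$ equals
\[
E_2=\{(\xi(x),0,\pi_2(x)+f):x\in X,\ 0\leq f\leq2\}.
\]

The set $E_1$ is a union of segments in the direction of coordinate $p+1$, and each of them meets height $1$. So $E_1$ deformation retracts onto $C\times\{1\}\times\{0\}$ and is contractible. The same argument applies to $E_2$. Identify $Y_\nu$ with $Y_\nu\times\{(0,0)\}\subset E_\nu$. By (F1), $E_\nu$ deformation retracts onto $Y_\nu$. Both retractions fix $E_1\cap E_2=Y_1\cap Y_2$, so they combine to a deformation retraction of $E_1\cup E_2$ onto $Y_1\cup Y_2$.
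\end{proof}

\begin{theorem}\label{thm:log}
There is a network of architecture
\[
\big(\lfloor\lambda\rfloor+4d+8,\ \ \lfloor\lambda\rfloor+9d+29,\ \ d+4\big)
\]
whose image of the unit cube is homotopy equivalent to $\W$.
\end{theorem}

\begin{proof}[Proof sketch]
We split the grid model into two contractible halves. Each half is the projection of the solution set of $O(d)$ linear inequalities with $\lfloor\lambda\rfloor+O(d)$ Boolean variables, which encode the position of a wall in binary. A penalty for such a system costs one neuron per inequality and one per Boolean variable. The two halves share the Boolean neurons, and Lemma \ref{lem:glue} joins them. See Appendix \ref{app:log}.
\end{proof}

\subsection{Lower bounds and tightness}

In this subsection a network may have any number of hidden layers, and its output layer may be ReLU or affine. We write $m$ for the total number of hidden neurons and $p$ for the number of outputs.

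\begin{proposition}\label{prop:betti}
Suppose that $X$ is a union of $R$ convex polyhedra, on each of which the preactivation of the output layer is affine. Then $\beta_k(\Phi(X))\leq3^pR^{k+1}$ for all $k\geq1$.
\end{proposition}

\begin{proof}
Let $P_1,\dots,P_R\subset\R^p$ be the images of the pieces under the preactivation. For an affine output layer the claim follows from (F2), so let $Z=\Phi(X)=\bigcup_a\sigma(P_a)$. For $J\subset\{1,\dots,p\}$ put
\[
F_J=\{y\geq0:y_l=0\text{ for }l\notin J\},\qquad \partial F_J=\bigcup_{l\in J}F_{J\setminus\{l\}}.
\]
Build $Z$ by adding the sets $Z\cap F_J$ one at a time, in order of nondecreasing $|J|$. The first set has at most one point. For $J\neq\emptyset$, the new set meets the earlier ones exactly in $Z\cap\partial F_J$. Put $U_J=(Z\cap F_J)\cup\partial F_J$. By excision and the contractibility of $\partial F_J$, the relative homology of this step is
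\[
H_k(Z\cap F_J,Z\cap\partial F_J)\cong H_k(U_J,\partial F_J)\cong H_k(U_J).
\]
The long exact sequences of the steps give $\beta_k(Z)\leq\sum_{J\neq\emptyset}\beta_k(U_J)$.

Let $O_J$ be the closed orthant whose coordinates are nonnegative on $J$ and nonpositive off $J$. A point of $F_J\setminus\partial F_J$ has all its preimages under $\sigma$ in $O_J$, so
\[
U_J=\partial F_J\cup\bigcup_a\sigma(P_a\cap O_J).
\]
Since $\sigma$ is linear on $O_J$, this is a union of $|J|+R$ convex polyhedra. By (F2),
\[
\beta_k(U_J)\leq\binom{|J|+R}{k+1}=\sum_i\binom{|J|}{i}\binom{R}{k+1-i}\leq2^{|J|}R^{k+1}.
\]
Summing over $J$ gives $3^pR^{k+1}$.
\end{proof}

If the image has Betti numbers $\beta$, then taking $(k+1)$-th roots gives
\begin{equation}\label{eq:lower}
2^\lambda\leq3^{p/2}R.
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $N(\beta)$ be the least number of neurons in a network with $\Phi(X)\simeq\W$, over all depths, input dimensions and convex polyhedral domains. Then
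\[
\lambda+\frac{d+1}{5}\ \leq\ N(\beta)\ \leq\ \lambda+10d+33.
\]
The upper bound holds with one hidden layer. The lower bound holds for every network whose image has Betti numbers $\beta$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:log}. For the lower bound, prescribe a weak sign for the preactivation of each hidden neuron. By induction over the layers, this defines a convex polyhedron on which the output preactivation is affine. So we may take $R=2^m$. Since $\frac12\log_23<\frac45$, inequality \eqref{eq:lower} gives $\lambda\leq m+\frac45p$. As $\beta_d\geq1$, (F3) gives $p\geq d+1$. Hence $m+p\geq\lambda+p/5\geq\lambda+(d+1)/5$.
\end{proof}

The same estimate shows that Theorem \ref{thm:fixed} is tight in every input dimension.

\begin{theorem}\label{thm:fixedlower}
Fix $n\geq d$. Among networks of architecture $(n,m,p)$ with $p\leq3n$ and $\Phi(\R^n)\simeq\W$, the least value of $n+m+p$ lies between $\frac1{15}n2^{\lambda/n}$ and $2216\,n2^{\lambda/n}$.
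\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:fixed} and $d+2\leq3n$. An arrangement of $m$ hyperplanes in $\R^n$ has at most $\sum_{i\leq n}\binom mi$ regions \cite{zaslavsky}. So we may take $R\leq\binom{m+n}{n}\leq(\mathrm e(m+n)/n)^n$. Then \eqref{eq:lower} gives $2^{\lambda/n}\leq3^{3/2}\mathrm e\,(m+n)/n<15(m+n)/n$.
\end{proof}

Finally, the total Betti number can grow much faster than it does for the products of spheres in \cite{beshkov}.

\begin{corollary}
The largest total Betti number of $\Phi(X)$ over networks with at most $N$ neurons is $2^{\Theta(N^2)}$. This order is reached with one hidden layer and at most $N$ inputs.
\end{corollary}

\begin{proof}
By (F3) and Proposition \ref{prop:betti}, the total is at most $1+p3^p2^{mp}\leq2^{N^2/4+O(N)}$. Conversely, for large $N$ apply Theorem \ref{thm:log} with $d=\lfloor N/20\rfloor$, $\beta_d=2^{(d+1)(N-10d-33)}$ and $\beta_k=0$ for $1\leq k<d$. The network has $N$ neurons, and $\beta_d\geq2^{N^2/40-O(N)}$.
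\end{proof}

\section{Discussion}

\subsection{The hierarchy of wedge sums}
Theorem \ref{thm:main} ranks wedge sums by their cost, up to an additive $O(d)$. At this precision only the top dimension and the largest of the numbers $\beta_k^{1/(k+1)}$ matter. When the input dimension is free, additional layers save at most $O(d)$ neurons, however large the Betti numbers are.

\subsection{Limits of the bounds}
We have not optimized the constants, and for small Betti numbers \eqref{eq:old} can be smaller than our general bounds. The coefficient $1$ of $\lambda$ is proved for a cube, whereas on all of $\R^n$ we obtain $\Theta(\lambda+d)$. For a fixed input dimension we do not determine the best trade-off when the output layer is much wider than the input. Our networks also use large, precisely chosen weights, and we make no claim that training finds them.

\subsection{Other homotopy types}
The lower bounds apply to every space with the given Betti numbers. So among all such spaces the wedge sum is the cheapest to express, up to $O(d)$ neurons. It remains open how much a prescribed torsion group or cohomology ring adds to this cost.

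\section*{AI usage disclosure}
This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.

\appendix
\section{Proofs}\label{app}

We keep the notation of Definition \ref{def:grid}, and $e_0,\dots,e_d$ is the standard basis of $\R^{d+1}$. A \emph{mode} is a triple $\omega=(k,j,i)$ with $1\leq k\leq d$ and $0\leq j,i\leq k$. It stands for the family of walls $\{y\in B_{k,j}:y_i\in\Z\}$.

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

We first encode modes by words whose validity can be checked on neighboring letters. For $1\leq t\leq n$, the $t$-th \emph{letter} of $\omega$ is
\[
\mu_t(\omega)=\big(\sgn(k-t),\ \sgn(j-t),\ \sgn(i-t),\ [i=j],\ [i=0]\big).
\]
It consists of three signs and two flags, so it lies in an alphabet of size $108$. Let $\mathcal A_t$ be the set of letters $\mu_t(\omega)$, and for $t<n$ let $\mathcal E_t$ be the set of pairs $(\mu_t(\omega),\mu_{t+1}(\omega))$, as $\omega$ ranges over all modes. In such a pair the flags agree, and each sign makes one of the four transitions $(+,+)$, $(+,0)$, $(0,-)$, $(-,-)$. Hence $|\mathcal E_t|\leq4\cdot4^3=256$.

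\begin{lemma}[Word lemma]\label{lem:word}
Suppose that $\alpha_t\in\mathcal A_t$ for all $t$ and $(\alpha_t,\alpha_{t+1})\in\mathcal E_t$ for all $t<n$. Then there is a unique mode $\omega$ with $\alpha_t=\mu_t(\omega)$ for all $t$.
\end{lemma}

\begin{proof}
The flags are constant along the word. No sign of $\alpha_n$ is $+$, since $n\geq d$. By the list of transitions, the three sign sequences are $\sgn(k-t)$, $\sgn(j-t)$ and $\sgn(i-t)$ for unique $k,j,i\in\{0,\dots,n\}$.

From $\alpha_1\in\mathcal A_1$ we get that $k\geq1$ and that the second flag is $[i=0]$. The letter $\alpha_k\in\mathcal A_k$ has first sign $0$, which forces $k\leq d$ and $j,i\leq k$. If $i\geq1$, then $\alpha_i\in\mathcal A_i$ has third sign $0$, so its first flag is $1$ exactly when its second sign is $0$. If $i=0$, then $\alpha_1$ has third sign $-$, so its first flag is $1$ exactly when its second sign is $-$. In both cases the first flag is $[i=j]$.
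\end{proof}

Next we show that the data of a mode can be read off letter by letter.

\begin{lemma}[Local data lemma]\label{lem:local}
There are functions $\theta^t:\mathcal A_t\to\Z_{\geq0}$, $c^t:\mathcal A_t\to\Z^{d+1}$ and $\delta^t:\mathcal A_t\to\{0,\dots,d\}$ such that the following hold for every mode $\omega=(k,j,i)$, with $\mu_t=\mu_t(\omega)$.
\begin{enumerate}
\item $\sum_t\theta^t(\mu_t)=\theta_{k,j}$.
\item The vector $c(\omega)=\sum_tc^t(\mu_t)$ has $c(\omega)_i=s_{k,j,i}$. Moreover $c(\omega)_l\geq2b$ for the other $l\leq k$, and $c(\omega)_l=0$ for $l>k$.
\item $\{\delta^t(\mu_t):1\leq t\leq n\}=\{0,\dots,k\}\setminus\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta^t=(d+1)[k\geq t]+[j\geq t]$. Take $\delta^t=t-1$ if $t\leq i$, $\delta^t=t$ if $i<t\leq k$, and $\delta^t=[i=0]$ if $t>k$. These depend only on $t$ and $\mu_t$, and they satisfy 1 and 3.

For 2, put $\chi_l=2b$ for $l\neq i$, and let $\chi_i$ be $b$, $0$ or $1$ according as $i<j$, $i=j$ or $i>j$. The vector
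\[
c(\omega)=\sum_{l=0}^d[l\leq k]\,\chi_le_l+\sum_{t=1}^d[k=t]\,[i=j]\sum_{l=0}^ta_{t,l}e_l
\]
has the required coordinates. In the first sum, the term with index $l\geq1$ is determined by $\mu_l$. The term with $l=0$ is determined by $\mu_1$, which shows whether $i=0$ and whether $j=0$. In the second sum, the term with index $t$ is determined by $\mu_t$. Let $c^t$ be the sum of the terms assigned to $\mu_t$.
\end{proof}

Let $q=\lfloor b^{1/n}\rfloor+1$, so that $q^n>b$. Fix $\Lambda\geq q^n$ that bounds every coordinate of $\sum_tc^t(\alpha_t)$, for all choices of $\alpha_t\in\mathcal A_t$. The \emph{comb} $\Gamma_{t,l}\subset\R_{\geq0}^{d+1}$ is the union of the \emph{back} $\{\Lambda e_l+s\one:0\leq s\leq\Lambda\}$ and the $q$ \emph{teeth}
\[
\{aq^{t-1}\one+se_l:0\leq s\leq\Lambda\},\qquad a=0,\dots,q-1.
\]
A tooth has its \emph{tip} at $s=0$ and its \emph{root}, which lies on the back, at $s=\Lambda$. For a mode $\omega$, write $\delta_t=\delta^t(\mu_t(\omega))$ and define
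\[
Z_\omega=\Big\{\sigma\Big(c(\omega)-\sum_{t=1}^nw_t\Big):w_t\in\Gamma_{t,\delta_t}\text{ for all }t\Big\}.
\]

\begin{lemma}[Comb lemma]\label{lem:comb}
The set $\bigcup_{i=0}^kZ_{(k,j,i)}$ contains $G_{k,j}$ and deformation retracts onto it.
\end{lemma}

\begin{proof}
Fix $\omega=(k,j,i)$ and $y=\sigma(c(\omega)-\sum_tw_t)\in Z_\omega$. All $w_t$ are nonnegative, so $y_{\delta_t}=0$ whenever $w_t$ lies on the back of its comb.

\textbf{Step 1: the position of $y$.} By Lemma \ref{lem:local}, we have $y_i\leq s_{k,j,i}$ and $y_l=0$ for $l>k$. If every $w_t$ lies on a tooth, then $y_i\in\Z$, because $\delta_t\neq i$ for all $t$. Otherwise $y_l=0$ for some $l\leq k$.

\textbf{Step 2: lowering a coordinate $l\neq i$.} Suppose that $y_l>0$. Then $l\leq k$, so $l=\delta_t$ for some $t$, and $w_t$ lies on a tooth. Sliding $w_t$ to the root changes only the $l$-th coordinate and takes $y_l$ continuously to $0$. So $Z_\omega$ is closed under replacing $y_l$ by any value in $[0,y_l]$.

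\textbf{Step 3: all walls occur.} By base $q$ expansion, sums of tips give $\zeta\one$ for every integer $0\leq\zeta\leq s_{k,j,i}$, since $s_{k,j,i}\leq b<q^n$. The resulting point has $y_i=s_{k,j,i}-\zeta$, and $y_l\geq2b-\zeta\geq b$ for the other $l\leq k$. By Step 2, $Z_\omega$ contains $\{y\in B_{k,j}:y_i\in\Z\}$. The union of these sets over $i$ is $G_{k,j}$.

\textbf{Step 4: the retraction.} Move each coordinate $y_l$ with $l\leq k$ linearly to $\min(y_l,s_{k,j,l})$. This homotopy does not depend on $i$ and fixes $G_{k,j}$. On $Z_\omega$ it fixes $y_i$ by Step 1, so it stays in $Z_\omega$ by Step 2. By Step 1 it ends in $G_{k,j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\textbf{The network.} Number the letters of the alphabet by $\nu(\alpha)\in\{0,\dots,107\}$. For $\alpha\in\mathcal A_t$ define the \emph{window}
\[
I_{t,\alpha}=[0,1]+3\cdot108^{\,t\bmod2}\,\nu(\alpha).
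\]
For fixed $t$ the windows are disjoint. The sums $I_{t,\alpha}+I_{t+1,\alpha'}$ for different pairs $(\alpha,\alpha')$ are at distance at least $1$ from each other. So there is a PWL function $\phi_t:\R\to[0,1]$ with at most $4|\mathcal E_t|\leq1024$ breakpoints that is $0$ on the sums with $(\alpha,\alpha')\in\mathcal E_t$ and $1$ on all the other sums.

Define PWL functions $\hat c_t,\hat\theta_t,\gamma_t$ of one real variable as follows. On $I_{t,\alpha}$ the first two are the constants $c^t(\alpha)$ and $\theta^t(\alpha)$. On the same window, $\gamma_t$ traces the whole comb $\Gamma_{t,l}$ with $l=\delta^t(\alpha)$. It starts at $\Lambda(e_l+\one)$, visits the root, the tip and again the root of each tooth in turn, and returns to its starting point. This path has $3q+2$ vertices. Extend all three functions linearly between consecutive windows and by constants on the two unbounded rays. Then $\gamma_t\geq0$ everywhere, and $\gamma_t\geq\Lambda\one$ outside the interiors of the windows.

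Define $\Phi(x)=(y,\theta)$ by
\[
y=\sigma\Big(\sum_{t=1}^n\big(\hat c_t(x_t)-\gamma_t(x_t)\big)-\Lambda\sum_{t=1}^{n-1}\phi_t(x_t+x_{t+1})\one\Big),\qquad
\theta=\sigma\Big(\sum_{t=1}^n\hat\theta_t(x_t)\Big).
\]

\textbf{Its size.} A vector-valued PWL function of one variable that is constant near $-\infty$ is an affine function of one ReLU neuron per breakpoint. Since $b\leq2^{\lambda+1}$, we have $q\leq2\cdot2^{\lambda/n}+1$, and hence $3q+2\leq11\cdot2^{\lambda/n}$. So $\Phi$ has architecture $(n,m,d+2)$ with
\[
m\leq108\,n(3q+2)+1024(n-1)\leq2212\,n2^{\lambda/n}.
\]

\textbf{Its image.} Let $\Theta$ be the range of $\theta$, which is a compact interval. If some $x_t$ lies in no window, then $y=0$ by the choice of $\Lambda$. The same holds if $x_t\in I_{t,\alpha_t}$ for all $t$ and some pair $(\alpha_t,\alpha_{t+1})$ is not in $\mathcal E_t$. By Lemma \ref{lem:word}, the remaining inputs form the boxes $\prod_tI_{t,\mu_t(\omega)}$, one for each mode. The box of $\omega=(k,j,i)$ maps onto $Z_\omega\times\{\theta_{k,j}\}$.

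Every value in $\Theta$ also occurs together with $y=0$. Indeed, if $y\neq0$, then $x_1$ lies in a window, and moving it to an endpoint of that window keeps $\theta$ and makes $y=0$. Therefore
\[
\Phi(\R^n)=(\{0\}\times\Theta)\cup\bigcup_{(k,j,i)}\big(Z_{(k,j,i)}\times\{\theta_{k,j}\}\big),
\]
which is compact. The retractions of Lemma \ref{lem:comb} take place at distinct heights and fix $y=0$. Together they deformation retract $\Phi(\R^n)$ onto $K_\Theta$, and Lemma \ref{lem:grid} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}\label{app:log}

Let $\Theta=[0,(d+1)^2]$ and $C=[0,b]^{d+1}\times\Theta$. Split each grid into the two sets
\begin{align*}
G^1_{k,j}&=\{y\in B_{k,j}:y_0=0\text{ or }y_i\in\Z\text{ for some }1\leq i\leq k\},\\
G^2_{k,j}&=\{y\in B_{k,j}:y_1=0\text{ or }y_0\in\Z\},
\end{align*}
and for $\nu=1,2$ put
\[
Y_\nu=(\{0\}\times\Theta)\cup\bigcup_{k,j}\big(G^\nu_{k,j}\times\{\theta_{k,j}\}\big)\subset C.
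\]

\begin{lemma}[Splitting lemma]\label{lem:split}
The sets $Y_1$ and $Y_2$ are contractible and contain $0$, and $Y_1\cup Y_2=K_\Theta$.
\end{lemma}

\begin{proof}
Since $k\geq1$, we have $G^1_{k,j}\cup G^2_{k,j}=G_{k,j}$. Scaling $y_0$ to zero deformation retracts $G^1_{k,j}$ onto the face $B_{k,j}\cap\{y_0=0\}$. Scaling all of $y$ then retracts this face to the origin. So $Y_1$ deformation retracts onto the segment $\{0\}\times\Theta$, which contains $0$. For $Y_2$, use $y_1$ in place of $y_0$.
\end{proof}

We now describe both halves by linear inequalities. Put $r=\lfloor\lambda\rfloor$. Besides $(y,\theta)\in C$ we use the $r+3d+5$ \emph{switches}
\[
z_0,\dots,z_{r+1},\qquad \kappa_1,\dots,\kappa_d,\qquad \eta_0,\dots,\eta_d,\qquad \iota_0,\dots,\iota_d,\qquad g,
\]
each ranging over $[0,1]$. Let $X=C\times[0,1]^{r+3d+5}$, and let $\xi:X\to C$ be the projection. Put $\zeta=\sum_{h=0}^{r+1}2^hz_h\in[0,2b-1]$ and $M=(d+1)^2b$. The \emph{common constraints} are
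\begin{align}
&\textstyle\sum_k\kappa_k=1,\qquad\sum_j\eta_j=1,\qquad\sum_i\iota_i=1,\tag{C1}\\
&\textstyle y_l\leq b\sum_{j\geq l}\eta_j+\sum_{j<l}\eta_j\qquad(1\leq l\leq d),\tag{C2}\\
&\textstyle y_l\leq\sum_{k\geq\max(l,1)}a_{k,l}\kappa_k+b(1-\eta_l)\qquad(0\leq l\leq d),\tag{C3}\\
&\textstyle y_l+\eta_l+\iota_l\leq(b+2)\sum_{k\geq l}\kappa_k\qquad(2\leq l\leq d),\tag{C4}\\
&\textstyle\sum_ly_l\leq M(1-g),\qquad\big|\theta-(d+1)\sum_kk\kappa_k-\sum_jj\eta_j\big|\leq Mg.\tag{C5}
\end{align}
The constraints particular to the two halves are
\begin{align}
&y_0\leq M(1-\iota_0),\qquad|y_l-\zeta|\leq M(1-\iota_l)\quad(1\leq l\leq d),\tag{D1}\\
&y_1\leq M\iota_0,\qquad|y_0-\zeta|\leq M(1-\iota_0).\tag{D2}
\end{align}
Counting each equation and each absolute value twice, the number of linear inequalities is
\[
6+d+(d+1)+(d-1)+3+(2d+1)+3=5d+13.
\]

\begin{lemma}[Encoding lemma]\label{lem:encode}
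For $\nu=1,2$, let $X_\nu$ be the set of points of $X$ whose switches all lie in $\{0,1\}$ and which satisfy \textup{(C1)--(C5)} and \textup{(D$\nu$)}. Then $\xi(X_\nu)=Y_\nu$.
\end{lemma}

\begin{proof}
For Boolean switches, (C1) selects unique $k,j,i$ with $\kappa_k=\eta_j=\iota_i=1$. Constraint (C4) holds automatically for $l\leq k$. Its instances with $l>k$ say that these $y_l$ vanish and that $j,i\leq k$. Constraint (C2) says that $y_l\leq1$ for $l>j$, and (C3) says that $y_j\leq a_{k,j}$. Their other instances follow from $y_l\leq b$. So (C1)--(C4) hold exactly when $(k,j,i)$ is a mode and $y\in B_{k,j}$.

Given this, (C5) says that $\theta=\theta_{k,j}$ if $g=0$, and that $y=0$ if $g=1$. Constraint (D1) says that $y_0=0$ if $i=0$, and that $y_i=\zeta$ otherwise. Constraint (D2) says that $y_0=\zeta$ if $i=0$, and that $y_1=0$ otherwise. Here $\zeta$ is an arbitrary integer in $[0,2b-1]$, a range which contains $[0,b]$.

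The points with $g=0$ therefore project onto $\bigcup_{k,j}(G^\nu_{k,j}\times\{\theta_{k,j}\})$. The points with $g=1$ project into $\{0\}\times\Theta$, and taking $\zeta=0$ shows that they cover it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
The hidden layer on $X$ consists of the following neurons.
\begin{enumerate}
\item For each of the $5d+13$ inequalities, written as $A(x)\leq0$, the neuron $\sigma(A(x))$.
\item For each of the $r+3d+5$ switches $w$, the neuron $\sigma(2w-1)$.
\item One neuron for the sum of all switches, which is nonnegative on $X$.
\item One neuron for each of the $d+2$ coordinates of $\xi$, which are nonnegative on $X$.
\end{enumerate}
This makes $r+9d+21$ neurons. The function
\[
\pi_0=\sum_w\min(w,1-w)=\sum_ww-\sum_w\sigma(2w-1)
\]
is linear in them. It is nonnegative on $X$ and vanishes exactly when all switches are Boolean.

Let $\pi_\nu$ be the sum of $\pi_0$ and the neurons belonging to (C1)--(C5) and (D$\nu$), multiplied by a positive constant so that $\pi_\nu\leq1$ on the compact set $X$. Then $\pi_\nu^{-1}(0)=X_\nu$. By Lemmas \ref{lem:split} and \ref{lem:encode}, the hypotheses of Lemma \ref{lem:glue} hold with $n=r+4d+7$, $m=r+9d+21$ and $p=d+2$.

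We obtain a network of architecture $(r+4d+8,\,r+9d+29,\,d+4)$ whose image of the box $X\times[0,8]$ is homotopy equivalent to $Y_1\cup Y_2=K_\Theta\simeq\W$. Rescaling the inputs turns this box into the unit cube.
\end{proof}

\end{document}
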